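# Minimax-Optimal Guided Zeroth-Order Methods for Stochastic Non-convex Problems with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of the expectation of a known function under an unknown decision-dependent distribution. Hikima, Sawada and Fujino (2025) used the gradient of the known function to guide a zeroth-order method, and proved that $O(\sigma^3d^4\epsilon^{-6})$ samples suffice to find an $\epsilon$-stationary point. The best later bounds, with or without a guide, have order $\sigma^2d^2\epsilon^{-6}$. Under the assumptions of Hikima et al., we remove the ambient dimension $d$ from the leading term. Our method takes $O(\sigma^2k^2\epsilon^{-6})+\tilde O(\sigma^2kd^2\epsilon^{-4})$ samples in expectation, where $k\le d$ is the dimension of a subspace that approximately contains the error of the guide. The method knows neither $k$ nor the subspace. We also prove a lower bound for all algorithms. Once $k$ exceeds a polylogarithmic threshold, it matches both terms up to absolute constants.

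## 1. Introduction

We consider the performative prediction problem (Perdomo et al., 2020)
$$\min_{x\in\mathbb R^d}\ F(x):=\mathbb E_{\xi\sim D(x)}[f(x,\xi)].\tag{1}$$
The differentiable function $f$ is known, and $F$ may be non-convex. The distribution $D(x)$ can be sampled only by deploying $x$. This models demand that reacts to prices, or applicants who react to a classifier. Since deployments are costly, we measure a method by its number of samples.

The gradient splits into two parts:
$$\nabla F(x)=s(x)+r(x),\qquad s(x):=\mathbb E_{\xi\sim D(x)}[\nabla_xf(x,\xi)].\tag{2}$$
The *guide* $s(x)$ is cheap to estimate. The *residual* $r(x)$ is caused by the change in the distribution.

Hikima et al. (2025, Theorems 4.7 and 4.8) tilt their random search directions toward the guide and obtain sample complexity $O(\sigma^3d^4\epsilon^{-6})$, where $\sigma^2$ bounds the variance of $f$. Their analysis shows that the guide does no harm, but gives no gain from it. The rate was later lowered to $O(\sigma^2d^2\epsilon^{-6})$, both without the guide (Hikima & Takeda, 2025) and with it (Chayti et al., 2026).

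We propose a method that learns the directions in which the guide is wrong. It searches only in the span of the guide and a small dictionary of past residuals. At rare random times it estimates the full gradient and repairs the dictionary.

Our analysis uses the *residual dimension* $k\le d$ (Definition 4.6), which is defined for every instance and adds no assumption. Theorem 4.8 gives the expected sample complexity
$$O(\sigma^2k^2\epsilon^{-6})+\tilde O(\sigma^2kd^2\epsilon^{-4}).$$
This improves the best known leading term by the factor $(d/k)^2$. For example, the residual dimension is at most $k$ whenever $D(x)$ depends on $k$ unknown linear functions of $x$, even if $F$ depends on all $d$ coordinates. Theorem 4.9 shows that both terms are necessary, including the logarithm in the second.

**Notation.** Norms are Euclidean for vectors and spectral for matrices. $P_V$ is the orthogonal projector onto a subspace $V$. We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms.

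## 2. Related Work

### 2.1. Zeroth-Order Optimization Methods

Hikima & Takeda (2025) and Liu et al. (2026) reach $O(d^2\epsilon^{-6})$ for smooth instances of (1). The latter ask for lower bounds. Chayti et al. (2026) track the residual by a running estimate. When the guide is Lipschitz, they replace one factor of the smoothness constant of $F$ by that of the residual, but keep the factor $d^2$. That gain is complementary to ours.

Du et al. (2026) suggest that a low-dimensional response could reduce the dependence on $d$. Our result confirms this for responses to linear features, even unknown ones.

### 2.2. Other Methods and Techniques

**Guided search.** Surrogate gradients are used by Maheswaranathan et al. (2019), Cheng et al. (2021) and Ryabchenko et al. (2026). Choromanski et al. (2019) learn a search subspace from past gradients. In our setting the gradients may span $\mathbb R^d$, and only the residuals are compressed.

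**Lifelong learning.** The idea of working in a learned subspace, and paying for the full dimension only to enlarge it, comes from Balcan et al. (2015). Cao et al. (2022) also keep the learned dimension close to the true one. We count repairs by a volume argument like that for barycentric spanners (Awerbuch & Kleinberg, 2008).

**Lower bounds.** Shamir (2013) proved that a factor $d^2$ is necessary for noisy strongly convex problems. Xia & Yuan (2026) study non-convex lower bounds when a sample can be reused at several points.

From Carmon et al. (2020) we take the use of hidden random directions and of a soft projection with a confining term. Our smoothing is that of Lasry & Lions (1986). Bounding mutual information through a logarithmic Sobolev inequality follows Aras et al. (2019). We arrange the hidden directions on a tree, which allows their number to far exceed the dimension.

## 3. Proposed Method

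The method uses the constants $\sigma,L_x,L_\xi,\theta,H$ of Section 4.1 and a bound $\Delta\ge F(x_0)-\inf F$. Put $L_F:=L_x+\theta L_\xi$ and
$$T:=1+\frac{H\Delta}{\epsilon^2},\quad U:=1+\frac{\sigma^2H^2}{\epsilon^4},\quad \lambda:=\log\Big(2+\frac{L_x}{\epsilon}\Big),\quad \ell:=\log\Big(e\,dTU\Big(1+\frac{L_F}{\epsilon}\Big)\Big).$$

### 3.1. Our Gradient Estimator

Let $V$ be a subspace of dimension $n\ge1$, and let $\mu:=\epsilon/(2000H)$. Draw $u$ uniformly from the unit sphere of $V$, draw independent samples $\xi^\pm\sim D(x\pm\mu u)$, and set
$$X_V:=\frac{n}{2\mu}\big(f(x+\mu u,\xi^+)-f(x-\mu u,\xi^-)\big)u.$$
For a large absolute constant $C_0$, we use three estimates:

- $\hat g_V$ is the mean of $\lceil C_0n^2U\rceil$ copies of $X_V$. It is $0$ if $V=\{0\}$.
- $\hat G$ is the robust mean (Technical Lemma A.1) of $\lceil C_0d(d+\ell)U\rceil$ copies of $X_{\mathbb R^d}$, with $\delta:=[10^4dT(1+L_F/\epsilon)^2]^{-1}$.
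- $\hat s$ is the mean of $\nabla_xf(x,\xi)$ over $\lceil C_0\ell(1+L_x^2/\epsilon^2)\rceil$ samples from $D(x)$.

**Lemma 3.1.** *Under Assumptions 4.1–4.4, the following hold at every $x$.*

(a) $\mathbb E\,F(x-\hat g_V/H)\le F(x)-\frac{1}{4H}\|P_V\nabla F(x)\|^2+\frac{\epsilon^2}{800H}$.

(b) *With probability at least $1-\delta$,* $\|\hat G-\nabla F(x)\|\le(\epsilon+\|\nabla F(x)\|)/1000$.

(c) *With probability at least $1-\delta$,* $\|\hat s-s(x)\|\le\epsilon/1000$.

All proofs are in Appendix A.

### 3.2. Dictionary of Historical Residuals

We store a finite set $\mathcal B$ of vectors. The operation $\mathrm{Update}(\mathcal B,b)$ does nothing if $\operatorname{dist}(b,\operatorname{span}\mathcal B)\le3/4$. Otherwise it inserts $b$. Then, as long as some stored vector is within distance $2/3$ of the span of the others, it deletes one such vector.

**Lemma 3.2.** *Start from $\mathcal B=\emptyset$ and call Update repeatedly.*

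(a) *$\mathcal B$ stays linearly independent. After each call, the input is within $3/4$ of $\operatorname{span}\mathcal B$.*

(b) *If all inputs have norm at most $R$, where $R\ge1$, and $|\mathcal B|\le q$ before each call, then there are at most $9(q+1)\log(3R/2)$ insertions.*

(c) *If all inputs are within $0.52$ of one $k$-dimensional subspace, then $|\mathcal B|\le5k$ after each call.*

### 3.3. Guided Zeroth-Order Method with Audits

**Algorithm 1.** Guided zeroth-order method with audits

For $q=1,2,4,\dots$, run the following *stage*.

1. Set $x\leftarrow x_0$, $\mathcal B\leftarrow\emptyset$ and $\alpha\leftarrow\min\{1,q\lambda/T\}$.
2. Compute $\hat s$ at $x$.
3. With probability $\alpha$, perform an *audit*:
   - Compute $\hat G$ at $x$. If $\|\hat G\|\le\epsilon/2$, **return** $x$.
   - Call $\mathrm{Update}\big(\mathcal B,(\hat G-\hat s)/\|\hat G\|\big)$.
   - If $|\mathcal B|>q$ and $\alpha<1$, go to the next stage.
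4. Set $V\leftarrow\operatorname{span}(\mathcal B\cup\{\hat s\})$ and $x\leftarrow x-\hat g_V/H$. Go to line 2.

By Lemma 3.1(a), a poor subspace does almost no damage in expectation. The method therefore need not detect a failure of the guide when it happens. It can wait for the next audit.

## 4. Theoretical Analysis

### 4.1. Assumptions and Definitions

We use the four assumptions of Hikima et al. (2025).

**Assumption 4.1.** $\mathbb E_{\xi\sim D(x)}[(f(x,\xi)-F(x))^2]\le\sigma^2$ for all $x$.

**Assumption 4.2.** $f$ is $L_x$-Lipschitz in $x$ and $L_\xi$-Lipschitz in $\xi$.

**Assumption 4.3.** The map $D$ is $\theta$-Lipschitz for the Wasserstein-1 distance $W$.

**Assumption 4.4.** $\nabla F$ is $H$-Lipschitz.

Assumptions 4.2 and 4.3 give $\|\nabla F\|\le L_F$.

**Definition 4.5 (Sample complexity).** An algorithm *solves* an instance if its output satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$. Its sample complexity is the expected number of samples it draws.

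We count samples in expectation because Algorithm 1 stops at a data-dependent time. The lower bound uses the same measure.

**Definition 4.6 (Residual dimension).** The residual dimension $k_\epsilon$ is the least $k\ge1$ for which some subspace $E$ of dimension at most $k$ satisfies
$$\operatorname{dist}(r(x),E)\le\tfrac12\|\nabla F(x)\|\qquad\text{whenever }\|\nabla F(x)\|\ge\epsilon/4.$$

Always $k_\epsilon\le d$. No correlation between the guide and the gradient is required, since the residual may be much longer than the gradient.

**Lemma 4.7.** *Suppose that Assumptions 4.2 and 4.4 hold, and that $W(D(x),D(x'))\le\|Q(x-x')\|$ for a matrix $Q$. If at most $k\ge1$ singular values of $Q$ exceed $\epsilon/(8L_\xi)$, then $k_\epsilon\le k$.*

If $D(x)$ depends only on $P_Ex$, we may take $Q=\theta P_E$. For a location family $\xi=\nu+Qx$, the lemma applies with $k=\max\{1,\operatorname{rank}Q\}$.

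### 4.2. Sample Complexity of Our Method

**Theorem 4.8.** *Suppose that Assumptions 4.1–4.4 hold, and let $k=k_\epsilon$. Algorithm 1 solves the instance with sample complexity at most*
$$C\Big[k^2UT+d(d+\ell)\,U\min\{T,k\lambda\}+\ell^2T\Big(1+\frac{L_x^2}{\epsilon^2}\Big)\Big].$$

For small $\epsilon$, the first term has order $k^2\sigma^2H^3\Delta\,\epsilon^{-6}$, with no logarithm and no dependence on $d$. The other two grow like $\epsilon^{-4}$ up to logarithms. At $k=d$ we recover the best known leading term.

### 4.3. Optimality

An algorithm may now be randomized and adaptive, know $f$ completely, and observe each sample $\xi$ in full.

**Theorem 4.9.** *There is an absolute constant $C$ with the following property. Suppose that $T\ge C$, $\sigma H\ge\epsilon^2$, $\theta L_\xi\ge L_x\ge\sqrt{H\Delta}$ and $1\le k\le d$. Consider the instances that satisfy Assumptions 4.1–4.4, $F(x_0)-\inf F\le\Delta$ and $k_\epsilon\le k$. Any algorithm that solves all of them has worst-case sample complexity at least*

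(a) $k^2UT/C$, *if* $k\ge C\ell^2$;

(b) $d^2U\min\{T,k\lambda\}/C$, *if* $d\ge C\ell^2$.

If $k\ge C\ell^2$ and $L_x\epsilon\le\sigma H$, the third term of Theorem 4.8 is at most the first. This gives the following.

**Corollary 4.10.** *In the setting of Theorem 4.9, let $k\ge C\ell^2$ and $L_x\epsilon\le\sigma H$. The minimax sample complexity is*
$$\Theta\Big(\frac{k^2\sigma^2H^3\Delta}{\epsilon^6}+\frac{d^2\sigma^2H^2}{\epsilon^4}\min\Big\{\frac{H\Delta}{\epsilon^2},\ k\log\frac{L_x}{\epsilon}\Big\}\Big),$$
*and Algorithm 1 attains it without knowing $k$.*

## 5. Conclusion

With the guide, the dimension in the $\epsilon^{-6}$ term is that of the residual. The ambient dimension is paid for only in $O(k\lambda)$ audits, in expectation. The leading term does not improve when $k$ is comparable to $d$, and Theorem 4.9 shows that, within its range, no method can improve it. We have not proved optimality of the leading term for $k$ below $\ell^2$, and we report no experiments.

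## A. Proofs

### A.1. Technical lemmas

Lemmas A.1 and A.2 are published results. Lemmas A.3–A.8 are proved here and are needed only for Theorem 4.9.

**Technical Lemma A.1** (Lugosi & Mendelson, 2019, Theorem 1). For each $\delta\in(0,1)$ there is an estimator with the following property. Given $m\ge C\log(2/\delta)$ i.i.d. vectors with unknown covariance $\Sigma$, it is within $C\sqrt{(\operatorname{tr}\Sigma+\|\Sigma\|\log(2/\delta))/m}$ of their expectation with probability at least $1-\delta$.

**Technical Lemma A.2** (Ball, 1997; Mueller & Weissler, 1982). Let $w$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge2$. If $\|v\|\le1$, then $\Pr(|w^\top v|\ge t)\le2e^{-nt^2/2}$. For every positive Lipschitz function $p$ on the sphere,
$$\mathbb E[p\log p]-\mathbb E[p]\log\mathbb E[p]\le\frac{1}{2(n-1)}\mathbb E\big[p\,\|\nabla\log p\|^2\big].$$

**Technical Lemma A.3.** Let $w$ be as above. A procedure observes $Y_i=\varphi_i(w)+\bar\sigma\zeta_i$ for $i\in[N_0]$. Here the $\zeta_i$ are independent standard Gaussians, and each $\varphi_i$ is a $K$-Lipschitz function chosen from the earlier observations. The procedure then outputs $N_0$ vectors of norm at most $1$. The probability $P$ that some output $v$ has $|w^\top v|\ge t$ satisfies
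$$P\Big(\frac{nt^2}{2}-\log(2N_0)\Big)\le\frac{N_0K^2}{2(n-1)\bar\sigma^2}+\log2.$$

*Proof.* Condition on the internal randomness of the procedure, and let $p(Y\mid w)$ be the likelihood. For almost every $w$, the score is $\nabla_w\log p=\bar\sigma^{-1}\sum_i\zeta_i\nabla\varphi_i(w)$. This is a sum of martingale differences, so its second moment is at most $N_0K^2/\bar\sigma^2$. Applying Lemma A.2 to $p(Y\mid\cdot)$ and integrating over $Y$ gives
$$I(w;Y)\le\frac{N_0K^2}{2(n-1)\bar\sigma^2}.$$
If $w$ and $Y$ were independent, the event would have probability at most $P':=2N_0e^{-nt^2/2}$. The data-processing inequality gives $P\log(1/P')\le I(w;Y)+\log2$. □

**The tree.** Let $M=2^J$. Number the $2M-1$ nodes of a complete binary tree of height $J$ in post-order: left subtree, right subtree, root. Let $j(a)$ be the height of node $a$, with leaves at height $0$.

The *block* $B_c$, of height $j(c)$, consists of $c$ and its descendants. It is an interval of integers ending at $c$. Two blocks are nested or disjoint. Put
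$$\mathcal S(a):=\{c<a:\operatorname{parent}(c)\ge a\}.$$
We use three facts that follow directly from this definition.

- **(T1)** The blocks $B_c$ with $c\in\mathcal S(a)$ partition $[a-1]$. In particular, $a-1\in\mathcal S(a)$ for $a>1$.
- **(T2)** If $a'\le a$, then $\mathcal S(a)\cap[a'-1]\subseteq\mathcal S(a')$. By (T1), equality holds if $a'=1$ or $a'-1\in\mathcal S(a)$.
- **(T3)** If $c\in\mathcal S(a)\cup\{a\}$ is not the root, then $a\in B_{\operatorname{parent}(c)}$. Hence $\mathcal S(a)\cup\{a\}$ has at most two nodes of each height.

**The functions.** Split $\mathbb R^n$ into groups of coordinates, called *registers* and numbered $0,\dots,J$. Write $z_j$ for the part of $z$ in register $j$. Each node $c$ has a *key* $w_c$, which is a unit vector in register $j(c)$. Set
$$\Lambda:=500,\quad A:=4000\Lambda,\quad A_j:=A2^{j/2},\quad R_j:=\Lambda A_j,\quad \Gamma:=16\Lambda A,$$
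$$Z:=\{z:\|z_j\|\le4R_j\ \forall j\},\qquad \mathcal Y:=\{y:\|y_j\|<3R_j\ \forall j\}.$$

Place consecutive intervals $I_1,I_2,\dots$ on $[0,\infty)$, starting at $0$, where $I_a$ has length $\Gamma2^{3j(a)/4}$ and midpoint $\bar t_a$. The intervals of a block of height $j$ have total length
$$\Gamma_j=\Gamma2^j\sum_{i=0}^j2^{-i/4}\in[\Gamma2^j,\,7\Gamma2^j].$$
Define
$$t_a(z):=\bar t_a+2^{j(a)/4}w_a^\top z,\qquad u_c(z):=(A_{j(c)}-w_c^\top z)_+,\qquad \phi_a:=\sum_{c\in\mathcal S(a)}u_c^2-t_a.$$
For $z\in Z$, the number $t_a(z)$ lies in the interior of $I_a$. For a node $m$ and $y\in\mathcal Y$, let
$$\phi^{(m)}:=\min_{a\le m}\phi_a,\qquad \Phi^{(m)}(y):=\max_{z\in Z}\big[\phi^{(m)}(z)-4\|z-y\|^2\big].\tag{3}$$
We drop the superscript when $m$ is the root. A node is *active* at $z$ if it attains the minimum.

**Technical Lemma A.4.** Let $a$ be active for $\phi^{(m)}$ at $z\in Z$.

(a) If $c\in\mathcal S(a)$ has height $j$, then $u_c^2\le\Gamma_{j+1}\le A_j^2/16$.

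(b) If $a<m$, then $u_a>0$.

*Proof.* (a) Let $a'=\min B_c$. By (T1) and (T2), $\mathcal S(a')\subseteq\mathcal S(a)\setminus\{c\}$. Both $a$ and $a'$ lie in $B_{\operatorname{parent}(c)}$. Hence $\phi_a\le\phi_{a'}$ gives
$$u_c^2\le t_a-t_{a'}\le\Gamma_{j+1}\le224\Lambda A2^j\le A_j^2/16.$$

(b) By (T2), $\mathcal S(a+1)\subseteq\mathcal S(a)\cup\{a\}$. Hence $\phi_a\le\phi_{a+1}$ gives $u_a^2\ge t_{a+1}-t_a>0$. □

For a probability distribution $\pi$ on the active nodes, we have $\sum_a\pi_a\nabla\phi_a=-\sum_c\omega_cw_c$, where
$$\omega_c:=2^{j(c)/4}\pi_c+2u_c\,\pi\{a:c\in\mathcal S(a)\}.$$
Put $\Omega_j:=\sum_{j(c)=j}\omega_c$. By (T3) and Lemma A.4(a), $\Omega_j\le A_j$.

**Technical Lemma A.5.** The objective in (3) is $4$-strongly concave, and $\nabla\Phi^{(m)}$ is $24$-Lipschitz on $\mathcal Y$. At the maximizer $z$, some $\pi$ on the active nodes satisfies
$$\nabla\Phi^{(m)}(y)=8(z-y)=-\sum_c\omega_cw_c.\tag{4}$$
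In particular, $\|z_j-y_j\|\le A_j/8$. If $w_c^\top y\le A_{j(c)}/2$ for all $c\ge m$, then $\Phi$ and $\Phi^{(m)}$ have the same value and gradient at $y$.

*Proof.* By (T3), each $\phi_a-2\|z\|^2$ is concave, and so is their minimum. This gives strong concavity and shows that the maximizer is $2$-Lipschitz in $y$. By Danskin's theorem the gradient is $8(z-y)$, which is $24$-Lipschitz.

The optimality condition is $8(z-y)=-\sum_c\omega_cw_c-\nu$ for some $\pi$ and some $\nu$ in the normal cone of $Z$. Suppose that $\|z_j\|=4R_j$. Taking the inner product with $z_j/\|z_j\|$ gives $8R_j\le A_j$, which is false. Thus $\nu=0$, and (4) follows.

Under the last hypothesis, $u_c(z)\ge3A_{j(c)}/8$ for all $c\ge m$. Since $a-1\in\mathcal S(a)$, Lemma A.4(a) shows that no $a>m$ is active for $\phi$ at $z$. Hence $\Phi(y)\ge\Phi^{(m)}(y)$. As $\Phi\le\Phi^{(m)}$ on the open set $\mathcal Y$, the values and gradients agree. □

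The next lemma shows that the weights $\omega_c$ cannot be spread thinly over many keys. It is what permits more keys than dimensions.

**Technical Lemma A.6.** Let $\pi$ be any distribution on the nodes active for $\phi$ at $z\in Z$, and let $\omega^*:=\max_c\omega_c$. Then $\Omega_j\le81\omega^*$ for all $j$, and $\omega^*\ge1/600$.

*Proof.* Let $a_0$ be the smallest active node. List the blocks of height $i$ that lie entirely after $a_0$, in order, as $B_{i,1},B_{i,2},\dots$. We first show that
$$\pi(B_{i,l})\le\omega^*/\sqrt{\Gamma2^i}\qquad\text{for }l\ge2.\tag{5}$$

Let $a=\min B_{i,l}$. For $c\in\mathcal S(a)$, the block $B_{\operatorname{parent}(c)}$ contains both $a$ and $c$, so it strictly contains $B_{i,l}$. Thus $j(c)\ge i$, and $c\in\mathcal S(a'')$ for every $a''\in B_{i,l}$.

Let $c_1\in\mathcal S(a)$ be the node with $a_0\in B_{c_1}$. We choose $c_2$ as follows.

- If $c_1=a-1$, put $c_2=c_1$. Then $B_{i,1}$ lies strictly between $a_0$ and $c_2+1$.
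- Otherwise let $c_2$ be the next element of $\mathcal S(a)$. Then $B_{c_2}$ lies strictly between $a_0$ and $c_2+1$.

In both cases $t_{c_2+1}-t_{a_0}\ge\Gamma2^i$. By (T2), $\mathcal S(c_2+1)\subseteq\mathcal S(a_0)\cup\{c_1,c_2\}$. Since $\phi_{a_0}\le\phi_{c_2+1}$, some $c\in\{c_1,c_2\}$ has $u_c^2\ge\Gamma2^i/2$. Now $\omega^*\ge2u_c\,\pi(B_{i,l})$ proves (5).

Every $B_{i,l}$ with $l\ge4$ is contained in some $B_{i+1,l'}$ with $l'\ge2$. So the blocks $B_{i',2}$ and $B_{i',3}$ with $i'\ge i$ cover $\bigcup_{l\ge2}B_{i,l}$. Summing (5) gives
$$\pi\Big(\bigcup_{l\ge2}B_{i,l}\Big)\le7\omega^*/\sqrt{\Gamma2^i}.\tag{6}$$

Let $j<J$ and $i=j+1$. By (T3), an active node contributes to $\Omega_j$ only if it lies in a block of height $i$, and then only through the two children of that block's root. The block containing $a_0$, if there is one, and the block $B_{i,1}$ therefore contribute at most $4\omega^*$ together.

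By Lemma A.4(a), each remaining active node $a$ contributes at most $4\sqrt{\Gamma_i}\,\pi_a\le11\sqrt{\Gamma2^i}\,\pi_a$. With (6), this gives $\Omega_j\le81\omega^*$. For $j=J$ there is only one node, so the bound holds as well.

Finally, $1=\sum_a\pi_a\le\sum_j2^{-j/4}\Omega_j\le567\omega^*$. □

**Extension to $\mathbb R^n$.** Let $\rho_0(v)=v$ for $\|v\|\le2$, and $\rho_0(v)=(3-e^{2-\|v\|})v/\|v\|$ otherwise. This map is $1$-Lipschitz, and its Jacobian is $C$-Lipschitz. Let $\chi_0(0)=0$ and $\chi_0'(t)=\min\{(t-1)_+,1\}$. Define
$$\rho(x)_j:=R_j\rho_0(x_j/R_j),\qquad \chi(x):=\sum_jR_j^2\chi_0(\|x_j\|/R_j),\qquad \bar F:=\Phi\circ\rho+\chi.$$
Let $\beta\in(0,1/\Lambda]$ be an absolute constant, to be fixed below. Call the keys *incoherent* if $|w_c^\top w_{c'}|\le\beta$ for all $c\ne c'$.

**Technical Lemma A.7.** The gradient of $\bar F$ is $C_1$-Lipschitz for an absolute constant $C_1$, and $\bar F(0)-\inf\bar F\le7\Gamma M$. For every $x$,
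$$\|\nabla(\Phi\circ\rho)(x)-\nabla\Phi(\rho(x))\|\le\|\nabla\bar F(x)\|/200.\tag{7}$$
If the keys are incoherent and $w_{\rm root}^\top\rho(x)\le A_J/2$, then $\|\nabla\bar F(x)\|\ge1/2400$.

*Proof.* In register $j$, the gradient of $\Phi$ has norm at most $A_j$, and the Jacobian of $\rho$ is $(C/R_j)$-Lipschitz. Also $\nabla\chi$ is $1$-Lipschitz. Together with Lemma A.5, this gives smoothness. The gap bound follows from $-\Gamma_J\le\Phi\le0$ and $\chi\ge\chi(0)=0$.

A register with $\|x_j\|\le2R_j$ contributes nothing to the left side of (7). In any other register, that difference has norm at most $2A_j$, while $\|\nabla_j\bar F\|\ge R_j-A_j=499A_j$. This proves (7). It also proves the last claim unless all $\|x_j\|\le2R_j$.

In that remaining case $\rho(x)=x$. Take $z$ and $\pi$ from (4). By Lemma A.4(b) and the hypothesis on the root, every $c$ with $\omega_c>0$ has $u_c(z)>0$. Hence $w_c^\top x\le2A_{j(c)}$ for such $c$.

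Let $c^*$ attain $\omega^*$, and put $j=j(c^*)$, $\gamma=\|\nabla_j\bar F(x)\|$ and $\nu=\|\nabla_j\chi(x)\|$. If $\nu>0$, then $\|x_j\|\ge R_j$, and the inner product of $\nabla_j\bar F$ with $x_j/\|x_j\|$ gives
$$\nu\le\gamma+2\Omega_j/\Lambda.$$
This is trivial if $\nu=0$. The inner product with $-w_{c^*}$ gives $\gamma\ge\omega^*-\Omega_j/\Lambda-\nu$. By Lemma A.6, $2\gamma\ge(1-243/500)\,\omega^*\ge1/1200$. □

We next build a guide that leaves a low-dimensional residual but does not reveal the next key. Let $m_1<\dots<m_M$ be the leaves, and put
$$\operatorname{cor}_c(x):=\frac{|w_c^\top\rho(x)|}{\beta A_{j(c)}}.$$
Call $x$ *$i$-blind* if $\operatorname{cor}_c(x)\le1$ for all $c\ge m_i$.

**Technical Lemma A.8.** For each integer $\kappa\ge1$ there is a map $h:\mathbb R^n\to\mathbb R^n$, Lipschitz uniformly in the keys, with the following properties.

(a) $\|h\|\le C(\sqrt M+\beta^{1-\kappa})$.

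(b) If $x$ is $i$-blind, then $h(x)=h^{(i)}(x)$, where the map $h^{(i)}$ depends only on the keys $w_c$ with $c<m_i$.

(c) If the keys are incoherent, then some subspace $E\subseteq\mathbb R^n$ of dimension at most $\lceil M/\kappa\rceil$ satisfies $\operatorname{dist}(\nabla\Phi(\rho(x))-h(x),E)\le C\sqrt\beta$ for all $x$.

The constants $C$ do not depend on $\beta$.

*Proof. Step 1: replacing a key.* Fix a leaf $m=m_i$. Add one coordinate to register $0$, with unit vector $e$. For $w\in\{w_m,e\}$, consider (3) with $w$ as the key of node $m$. By (4), its maximizer is $y-(p_w+\pi_ww)/8$. Here $\pi_w\in[0,1]$, and $p_w$ is a nonnegative combination of earlier keys.

The pair $(p_e,\pi_e)$ consists of two orthogonal components of the negative gradient. It is therefore Lipschitz in $y$, and it depends only on keys before $m$.

Suppose that the keys are incoherent and $|w_m^\top y|\le2\beta A$. Take either of the two pairs $(p,\pi)$, and evaluate the objective with key $w$ at the point $y-(p+\pi w)/8\in Z$. Switching $w$ between $w_m$ and $e$ changes only:

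- the numbers $w_c^\top z$ for leaves $c<m$, by at most $\beta/8$;
- the numbers $w^\top z$ and $\|z-y\|^2$, by at most $3\beta A$, since $\Omega_0\le A$.

Each $\phi_a$ involves at most two leaves, and register $0$ has constant radius. So the objective changes by at most $C\beta$. It follows that $y-(p_{w_m}+\pi_{w_m}e)/8$ is $2C\beta$-optimal for the key $e$. Strong concavity gives
$$\|p_{w_m}-p_e\|+|\pi_{w_m}-\pi_e|\le C\sqrt\beta.\tag{8}$$

*Step 2: the subspace.* Split $[M]$ into $\lceil M/\kappa\rceil$ groups of at most $\kappa$ consecutive indices. Let $E$ be spanned by the vectors $\sum_{i'\in\text{group}}\beta^{i'}w_{m_{i'}}$, one for each group. Put $v_i:=\sum_{i'}\beta^{i'-i}w_{m_{i'}}$, where the sum is over $i'<i$ in the group of $i$. Then
$$\|v_i\|\le2\beta^{1-\kappa},\qquad \operatorname{dist}(w_{m_i}+v_i,E)\le2\beta.$$
With the pair of Step 1 for the leaf $m_i$, define $h_i:=-p_e+\pi_ev_i$. Also define $h_{M+1}:=\nabla\Phi$.

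Suppose that the keys are incoherent and $\operatorname{cor}_c(x)\le2$ for all $c\ge m_i$. At $y=\rho(x)$, Lemma A.5 and (8) show that $\nabla\Phi-h_i$ is within $C\sqrt\beta$ of $-\pi_e(w_{m_i}+v_i)$. It is therefore within $C\sqrt\beta$ of $E$.

*Step 3: gluing.* Let $\psi_0=0$, $\psi_{M+1}=1$, and
$$\psi_i(x):=\min\Big\{1,\big(2-\max_{c\ge m_i}\operatorname{cor}_c(x)\big)_+\Big\}\qquad(i\in[M]).$$
These functions are nondecreasing in $i$. Define the convex combination
$$h(x):=\sum_{i=1}^{M+1}(\psi_i(x)-\psi_{i-1}(x))\,h_i(\rho(x)).$$
All factors are bounded and Lipschitz, uniformly in the keys. Part (a) follows from $\sum_jA_j^2\le CM$, and part (c) follows from Step 2.

For (b), let $h^{(i)}$ be the same expression with $\operatorname{cor}_c$ replaced by $0$ for $c\ge m_i$. It involves only $h_1,\dots,h_i$ and keys before $m_i$. At an $i$-blind point, the replacement changes no $\psi_{i'}$. □

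### A.2. Proofs of main lemmas and theorems

#### A.2.1. Proof of Lemma 3.1

Write $a=P_V\nabla F(x)$. By the divergence theorem (Flaxman et al., 2005), $\mathbb EX_V=\mathbb E\,P_V\nabla F(x+\mu v)$, where $v$ is uniform on the unit ball of $V$. Hence $\|\mathbb EX_V-a\|\le H\mu=\epsilon/2000$.

The central difference quotient of $F$ is within $H\mu/2$ of $a^\top u$. For a unit vector $e\in V$, we have $\mathbb E(e^\top u)^2=1/n$ and $\mathbb E[(a^\top u)^2(e^\top u)^2]\le3\|a\|^2/n^2$. Therefore
$$\mathbb E(e^\top X_V)^2\le6\|a\|^2+\frac n2\Big(H^2\mu^2+\frac{\sigma^2}{\mu^2}\Big)\le CnU(\epsilon^2+\|a\|^2).$$
This bounds the norm of the covariance, and the trace is at most $n$ times as large. Since $\log(2/\delta)\le C\ell$, Lemma A.1 gives (b).

For large $C_0$ we also get $\mathbb E\|\hat g_V-a\|^2\le(\epsilon^2+\|a\|^2)/400$. As $\hat g_V\in V$, smoothness gives
$$F(x-\hat g_V/H)\le F(x)-\frac{\|a\|^2}{2H}+\frac{\|\hat g_V-a\|^2}{2H}.$$
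Taking expectations proves (a).

By McDiarmid's inequality, the mean of $m$ i.i.d. vectors of norm at most $L_x$ has error at most $L_x(1+\sqrt{2\log(1/\delta)})/\sqrt m$ with probability at least $1-\delta$. This proves (c). □

#### A.2.2. Proof of Lemma 3.2

(a) An inserted vector is farther than $3/4$ from the span of the others. Deletions cannot decrease this distance, so the vector survives the call.

(b) Let $\Psi$ be $(3/2)^{|\mathcal B|}$ times the volume of the parallelepiped spanned by $\mathcal B$. Initially $\Psi=1$. An insertion multiplies $\Psi$ by more than $9/8$, and a deletion does not decrease it. Hadamard's inequality gives $\Psi\le(3R/2)^{q+1}$. The claim follows from $1/\log(9/8)<9$.

(c) Let $E$ be the subspace, and let $\mathcal B=\{b_1,\dots,b_n\}$ span $V$. The dual basis $b_i^*$ of $V$ has $\|b_i^*\|<3/2$, because $1/\|b_i^*\|$ is the distance from $b_i$ to the span of the others. Since $P_V=\sum_ib_ib_i^{*\top}$,
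$$n-k\le\operatorname{tr}(P_{E^\perp}P_V)=\sum_i(P_{E^\perp}b_i)^\top b_i^*\le0.78n.$$
Hence $n\le5k$. □

#### A.2.3. Proof of Lemma 4.7

By Assumption 4.2,
$$\big|F(x+tv)-\mathbb E_{\xi\sim D(x)}f(x+tv,\xi)\big|\le L_\xi|t|\,\|Qv\|.$$
Divide by $|t|$ and let $t\to0$. Dominated convergence gives $|r(x)^\top v|\le L_\xi\|Qv\|$. Let $E$ be spanned by the right singular vectors whose singular values exceed $\epsilon/(8L_\xi)$. Then $\operatorname{dist}(r(x),E)\le\epsilon/8$ for all $x$, which suffices. □

#### A.2.4. Proof of Theorem 4.8

Call a pair $(x,V)$ *productive* if
$$\|\nabla F(x)\|\ge\epsilon/4\qquad\text{and}\qquad \operatorname{dist}(\nabla F(x),V)\le\tfrac45\|\nabla F(x)\|.$$
In that case $\|P_V\nabla F(x)\|^2/4\ge\epsilon^2/200$. An iteration is one pass through lines 2–4. Call it *bad* if $(x,\operatorname{span}(\mathcal B\cup\{\hat s\}))$ is not productive just after line 2. Call an audit *accurate* if the inequality in Lemma 3.1(b) holds.

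*Step 1: accurate audits.* Suppose that an accurate audit does not return. Then $\|\nabla F(x)\|\ge\epsilon/4$, and so
$$\|\hat G-\nabla F(x)\|\le\|\nabla F(x)\|/200.\tag{9}$$
Let $b=(\hat G-\hat s)/\|\hat G\|$. Whenever $\operatorname{dist}(b,\operatorname{span}\mathcal B)\le3/4$, we have
$$\operatorname{dist}\big(\nabla F(x),\operatorname{span}(\mathcal B\cup\{\hat s\})\big)\le\tfrac34\|\hat G\|+\tfrac1{200}\|\nabla F(x)\|\le\tfrac45\|\nabla F(x)\|.$$
This has two consequences. First, in a bad iteration, an accurate audit either returns or inserts a vector. Second, by Lemma 3.2(a), a step taken after an accurate audit is productive.

*Step 2: the length of a stage.* Condition on reaching stage $q$, and cut the stage off after a fixed finite number of iterations. Let $I$, $I_{\rm prod}$ and $I_{\rm bad}$ count its iterations, productive steps and bad iterations. Summing Lemma 3.1(a) over the steps gives
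$$\mathbb EI_{\rm prod}\le200T+\tfrac14\mathbb EI.$$

Suppose that $\alpha<1$. Every input to Update has norm at most $1+2L_x/\epsilon$, whether or not the audit is accurate. By Lemma 3.2(b), there are at most $36q\lambda$ insertions. Each bad iteration has an accurate audit with conditional probability at least $\alpha/2$. By Step 1,
$$\frac\alpha2\,\mathbb EI_{\rm bad}\le36q\lambda+1,\qquad\text{so}\qquad \mathbb EI_{\rm bad}\le76T.$$
If $\alpha=1$, every iteration is audited. In both cases, the expected number of bad iterations without an audit is at most $76T$.

An unproductive step occurs only in such an iteration or after an inaccurate audit. The expected number of inaccurate audits is at most $\delta\,\mathbb EI\le\mathbb EI/4$. Only the last iteration can end without a step. Hence $\mathbb EI\le1+276T+\mathbb EI/2$. Removing the cut-off gives
$$\mathbb EI\le600T.\tag{10}$$

*Step 3: the cost of a stage.* By (10), the expected number of audits is at most $600\min\{T,q\lambda\}$. If $\alpha<1$, a step costs at most $Cq^2U$ samples. If $\alpha=1$, it costs no more than the audit before it. So the expected cost of stage $q$ is at most $CK(q)$, where
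$$K(q):=q^2UT+d(d+\ell)U\min\{T,q\lambda\}+\ell T(1+L_x^2/\epsilon^2).$$

*Step 4: the number of stages.* Call an iteration *faulty* if its audit is inaccurate or the inequality in Lemma 3.1(c) fails. By (10), a stage contains a faulty iteration with conditional probability at most $1200T\delta\le1/8$.

Let $E$ be the subspace in Definition 4.6. In an iteration that is not faulty, (9) shows that the input $b$ satisfies
$$\operatorname{dist}(b,E)\le\frac{0.5+0.005+0.004}{0.995}<0.52.$$
By Lemma 3.2(c), a stage with $q\ge5k$ and no faulty iteration is the last stage.

Let $q_*$ be the least power of two with $q_*\ge5k$. Stage $2^iq_*$ is reached with probability at most $8^{-i}$, and $K(2q)\le4K(q)$. So these stages cost at most $CK(q_*)$ in expectation.

There are $O(\ell)$ earlier stages. At most one executed stage has $\alpha=1$, so the first two terms of $K(q)$ sum geometrically over them. This gives the claimed sample complexity.

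*Step 5: accuracy.* An accurate audit returns only if $\|\nabla F(x)\|\le0.502\epsilon$. Since $|\mathcal B|\le d$, there are at most $2d$ stages. The probability of any faulty iteration is thus at most $2400dT\delta$. Therefore
$$\mathbb E\|\nabla F(\hat x)\|^2\le0.26\epsilon^2+2400dT\delta L_F^2\le\epsilon^2.\qquad□$$

#### A.2.5. Proof of Theorem 4.9

We may assume that $x_0=0$. Let $\kappa:=1+\lfloor\lambda/(2\log(1/\beta))\rfloor$, and let $c_0$ be a small absolute constant.

- For (a), take $n=k$, and let $M$ be the largest power of two not exceeding $c_0T$.
- For (b), take $n=d$, and let $M$ be the largest power of two not exceeding $\min\{c_0T,k\kappa\}$.

In both cases it suffices to prove a lower bound of order $Mn^2U$.

The instance uses only the first $n$ coordinates. Registers $1,\dots,J$ each get $\lfloor n/(2J)\rfloor$ of them. Register $0$ gets the rest, which is at least $n/2$. The keys are independent and uniform on the unit spheres of their registers.

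*Step 1: the instance.* Take $h$ from Lemma A.8. Let $L=C(\sqrt M+\beta^{1-\kappa})$ bound $\|h\|$, $\|\nabla\Phi\|$ and $\|\nabla\chi\|$. Choose $\eta>0$, independent of the keys, so that $\eta h$ is $L$-Lipschitz. With $\zeta$ standard Gaussian, let $\bar D(x)$ be the law of
$$\xi=(\xi_0,\xi_1,\xi_2)=\big(\Phi(\rho(x))+\bar\sigma\zeta,\ Lx,\ \eta h(x)\big).$$
Define the known function
$$\bar f(x,\xi):=\xi_0+\chi(x)+\eta L\,\rho_0\Big(\frac{\xi_2}{\eta L}\Big)^{\!\top}\rho_0\Big(\frac{x-\xi_1/L}{\eta}\Big).$$
It does not depend on the keys. It is $4L$-Lipschitz in $x$ and $7$-Lipschitz in $\xi$. The map $\bar D$ is $3L$-Lipschitz.

For $\xi\sim\bar D(x)$, the last term of $\bar f$ vanishes and has $x$-gradient $h(x)$. So the objective is $\bar F$, and the residual is $\nabla(\Phi\circ\rho)-h$.

Now set $\epsilon_1:=4800\epsilon$, $\tau:=C_1\epsilon_1/H$ and $\bar\sigma:=\sigma/(\epsilon_1\tau)$, and define
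$$f(x,\xi):=\epsilon_1\tau\,\bar f(x/\tau,\xi),\qquad D(x):=\bar D(x/\tau).$$
Then $\nabla F(x)=\epsilon_1\nabla\bar F(x/\tau)$, Assumptions 4.1 and 4.4 hold, and $\bar\sigma^2=\Theta(U)$.

Suppose that the keys are incoherent. By (7) and Lemma A.8(c),
$$\operatorname{dist}(r(x),E)\le C\sqrt\beta\,\epsilon+\|\nabla F(x)\|/200.$$
Fix $\beta$ so that $C\sqrt\beta\le1/16$. Then $k_\epsilon\le\min\{n,\lceil M/\kappa\rceil\}\le k$.

The initial gap is at most $C\epsilon^2M/H$, which is at most $\Delta$ for small $c_0$. The Lipschitz constant of $f$ in $x$, and the product of the other two Lipschitz constants, are at most
$$21\epsilon_1L\le C\epsilon\Big(\sqrt{c_0T}+\sqrt{2+L_x/\epsilon}\Big).$$
This is at most $L_x$ for small $c_0$ and large $T$, since $L_x/\epsilon\ge\sqrt{T-1}$. After rescaling $\xi$, Assumptions 4.2 and 4.3 hold with the given constants. So every incoherent choice of keys gives an admissible instance.

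From now on we use the normalized coordinates. A sample at $x$ is equivalent to the pair $(\Phi(\rho(x))+\bar\sigma\zeta,\ h(x))$.

*Step 2: an idealized game.* For a small absolute constant $c_0'$, put $N_0:=\lfloor c_0'n^2\bar\sigma^2\rfloor$ and $N:=\lfloor MN_0/2\rfloor$. Since $n$ is large, $N=\Theta(Mn^2U)$. Consider an algorithm that makes at most $N$ queries, counting its output as the last one.

The game starts in phase $1$. If a query $x$ arrives in phase $i$ and $\operatorname{cor}_{m_i}(x)>1$, then phase $i$ is completed and the next phase begins. The game ends when phase $M$ is completed. Otherwise, with $i$ now denoting the current phase, the query is answered by
$$\big(\Phi^{(m_i)}(\rho(x))+\bar\sigma\zeta,\ h^{(i)}(x)\big).$$

Let $\mathcal E$ be the event that the keys are not incoherent, or that some query arriving in a phase $i$ has $\operatorname{cor}_c(x)>1$ for some $c>m_i$. Whether a given query arrives in phase $i$, and its value if it does, do not depend on the keys after $m_i$.

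Put $t:=\beta/(3\Lambda)$, and let $n_{\min}$ be the least dimension of a register. Since $\|\rho(x)_j\|\le3\Lambda A_j$, Lemma A.2 and a union bound give
$$\Pr(\mathcal E)\le2(2MN+4M^2)\,e^{-n_{\min}t^2/2}\le1/8.$$
The last inequality uses $J\le2\ell$, $\log(MN)=O(\ell)$ and $n\ge C\ell^2$.

Outside $\mathcal E$, every query answered with index $i$ is $i$-blind. By Lemmas A.5 and A.8(b), the game then agrees with the real run for as long as the game lasts.

*Step 3: phases are long.* Call a phase *short* if it is completed within $N_0$ queries. Condition on the history up to the query that starts phase $i$, and on all keys before $m_i$. The key $w_{m_i}$ is still uniform.

The map $h^{(i)}$ does not depend on $w_{m_i}$. The function $\phi^{(m_i)}$ depends on it only through the term $-w_{m_i}^\top z$. Hence $\Phi^{(m_i)}(y)$ is $4R_0$-Lipschitz in $w_{m_i}$.

Until the phase is completed, its queries equal those of a run in which all further answers use index $i$. Apply Lemma A.3 to that run, with outputs $\rho(x)_0/(3R_0)$ for its first $N_0$ queries $x$. Since $\log(2N_0)\le nt^2/8$, we get
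$$\Pr(\text{phase }i\text{ is short})\le\frac{32c_0'R_0^2\,n+\log2}{nt^2/8}\le\frac1{16}$$
for small $c_0'$ and large $n$.

If the game ends within $N$ queries, at least $M/2$ phases are short. By Markov's inequality, this has probability at most $1/8$.

*Step 4: conclusion.* With probability at least $3/4$, the event $\mathcal E$ fails and the game does not end. The keys are then incoherent, and the output is $i$-blind for some $i$. Lemma A.7 gives $\|\nabla F(\hat x)\|\ge\epsilon_1/2400=2\epsilon$.

Suppose that an algorithm solves every admissible instance with at most $N/8$ samples in expectation. Stop it before its $N$th sample. By Markov's inequality, the probability that the keys are incoherent and the algorithm is stopped is at most $1/8$.

So with probability at least $5/8$, the instance is admissible and the original algorithm outputs a point with $\|\nabla F(\hat x)\|\ge2\epsilon$. But $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ on admissible instances bounds this probability by $1/4$. This contradiction shows that the sample complexity exceeds $N/8$, which has order $Mn^2U$. □
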